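# COORDINATION COMPLEXITY OF OBLIVIOUS PRICE-DIRECTIVE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A price-directive decomposition (PDD) method for min-max resource sharing with $K$ blocks and $M$ coupling constraints is *oblivious* if it derives its prices from the current loads through a potential function and moves toward the block solutions by a common step length. We bound from below the number of iterations such methods need to reach relative accuracy $\varepsilon$. The block solvers are exact, return vertices, and answer identically on identical blocks. The coordinator may know the instance, choose every step length in $[0,1]$ freely, and switch at will among $S$ potentials fixed in advance.

Let $D=M$ for unrestricted PDD and $D=\min\{K,M\}$ for restricted PDD. For large $D$, $2^{-D}\le\varepsilon\le1/2$, and $S\le2^{cD}$ with a small constant $c>0$, arbitrary convex potentials need $\Omega(D/\varepsilon^2)$ iterations. In this range the logarithmic potential is therefore optimal for unrestricted oblivious PDD, up to a constant factor. If moreover the potentials are symmetric and $\ln M\le2^D$, the bound rises to $\Omega(D(1+\ln(M/D))/\varepsilon^2)$, which is attained when $\varepsilon^2\ln M\le1$. For fixed $M$ and $\varepsilon\to0$, unrestricted methods with $\varepsilon^{-O(1)}$ symmetric potentials need $\Omega(\varepsilon^{-2+O(1/M)})$ iterations.

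KEY WORDS. Coordination complexity, Frank–Wolfe method, logarithmic potential, lower bound, quasimonotone map, resource sharing

## 1. Introduction.

Grigoriadis and Khachiyan [6] determined the coordination complexity of PDD at fixed accuracy, up to logarithmic factors. They noted that their model says nothing about small $\varepsilon$, because an all-powerful coordinator finishes in $M$ iterations, and they left open the analysis of limited coordinators [6, Section 2.8]. We take up this question for the class they call oblivious, which contains their logarithmic-potential method. Can a better potential, parameter schedule, or step-length rule improve its dependence on $\varepsilon$?

**1.1. The problem.** Let $B=B^1\times\dots\times B^K$ be a product of nonempty convex compact blocks. The *load vector* is $f(x)=\sum_kf^k(x^k)$, where the $f^k:B^k\to\mathbb R^M_+$ are continuous and componentwise convex. Writing $\lambda(f)=\max_mf_m$, we consider
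$$(\mathcal P)\qquad\lambda^*=\min\{\lambda(f(x))\mid x\in B\}.$$
A point $x\in B$ is *$\varepsilon$-approximate* if $\lambda(f(x))\le(1+\varepsilon)\lambda^*$. Throughout, $M\ge2$, $0<\varepsilon\le1/2$, and $\lambda^*>0$. We write $e$ for the all-ones vector, $e_i$ for a unit vector, $P$ for the unit simplex of $\mathbb R^M$, and $p(Z)=\sum_{m\in Z}p_m$. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

**1.2. Oblivious PDD.** Given $p\in P$ and a scalar $\mu$, the solver of block $k$ minimizes $p^Tf^k$ over $\{x^k\in B^k\mid f^k(x^k)\le\mu e\}$. *Unrestricted* methods use $\mu=+\infty$. *Restricted* methods may use any $\mu\ge\lambda(f(x))$ at the iterate $x$. As in the lower bounds of [6], the solvers are exact and deterministic, return vertices on linear instances, and give identical answers on identical blocks.

A *price rule* is a set $\mathcal G\subseteq\mathbb R^M_+\times P$ any two of whose elements satisfy
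$$\max\{p^T(f-f'),\ p'^T(f'-f)\}\ \ge\ -\varepsilon^3/M.\tag{1.1}$$
This is quasimonotonicity [11] with a small tolerance. Every convex potential $\Phi$ gives a rule: pair $f$ with each $p\in P$ that is a positive multiple of a subgradient at $f$. Indeed, $\Phi(f')\le\Phi(f)$ then implies $p^T(f-f')\ge0$. Normals to the sublevel sets of a quasiconvex function qualify for the same reason.

A rule is *order-preserving* if $f_m>f_{m'}$ implies $p_m\ge p_{m'}$ for each of its elements. Rules given by symmetric potentials have this property, as one sees by letting $f'$ be $f$ with two coordinates exchanged.

An *oblivious method with $S$ rules* is specified by a list $\mathcal G_1,\dots,\mathcal G_S$, which may depend on $M$, $K$, $\varepsilon$ and $\lambda^*$. A *run* starts from the solvers' answer $x^0$ to an arbitrary price vector, with $\mu=+\infty$. For $r=1,2,\dots$ it performs the following steps.

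*Step 1 (Prices).* Choose any $p$ with $(f(x^{r-1}),p)\in\mathcal G_1\cup\dots\cup\mathcal G_S$, and an admissible $\mu$.

*Step 2 (Block solutions).* Obtain the answer $\hat x^r$ of the block solvers.

*Step 3 (Move).* Choose any $\tau_r\in[0,1]$ and put $x^r=(1-\tau_r)x^{r-1}+\tau_r\hat x^r$.

An instance *requires* $N$ iterations if no shorter run ends at an $\varepsilon$-approximate point. The choices in Steps 1 and 3 may use full knowledge of the instance, and no potential has to decrease. Randomization and restarts from earlier iterates are thus covered too.

All instances in our lower bounds have $\lambda^*=1$ and loads in $[0,M]^M$, so (1.1) is needed only there. The tolerance in (1.1) accommodates continuous parameters. Convex potentials with gradients in $P$ that differ pairwise by at most $\varepsilon^3/M$ form a single rule, as follows by adding two gradient inequalities. On our instances, the ternary search of [6] uses the potential (2.1) below with $\sigma\in[\varepsilon/14,M]$, where its derivative in $\sigma$ has magnitude $O(\ln(M/\varepsilon))$. That method therefore has $(M/\varepsilon)^{O(1)}$ order-preserving rules.

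**1.3. Background.** Put $D=M$ in the unrestricted case and $D=\min\{K,M\}$ in the restricted case, and let
$$h=1+\ln(M/D),\qquad R=Dh\le M.$$
Propositions 1 and 2 of [6] show that a network of $M$ parallel arcs requires
$$N\ge cR\tag{1.2}$$
iterations of any PDD method. The upper bounds in [6] are $O(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M))$ for unrestricted PDD and $O(K\ln M(\varepsilon^{-2}+\ln M))$ for restricted PDD. Jansen and Zhang [10] improved the first to $O(M(\varepsilon^{-2}+\ln M))$.

Klein and Young [12] proved a lower bound of order $\varepsilon^{-2}\ln M$ times the width for all Dantzig–Wolfe-type methods, in a range where this quantity is below about $\sqrt M$. Their argument, like (1.2), counts the block solutions that must be combined. By Carathéodory's theorem no such argument can give more than $M+1$. Lack of information is not the obstacle either, since cutting-plane methods approximate $\lambda^*$ in $O(M\ln\varepsilon^{-1})$ iterations [6, Section 1.4].

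Building on [12], Blankenburg [2] showed that a particular class of algorithms needs $\Omega((K+M)\varepsilon^{-2}\ln M)$ oracle calls. By Theorem 1 below, that bound does not extend to all oblivious methods. Algorithms with dependence $1/\varepsilon$, such as [1] and [4], use quadratic subproblems or direct access to the constraint matrix.

Oblivious methods are Frank–Wolfe methods whose designer chooses the objective. The Frank–Wolfe lower bounds in [7] and [9] need a dimension comparable to the number of iterations, while those in [3], [8] and [14] concern particular step-length rules. In these works the objective is given, whereas we must defeat every objective. We do use the phenomenon behind Wolfe's zigzagging example [14]: weight placed on a suboptimal vertex disappears slowly.

**1.4. Results.** For every list of $S$ order-preserving rules, Theorem 2 gives a linear instance that requires
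$$N\ \ge\ c\,\frac R{\varepsilon^2}\left(\frac\varepsilon{Sh}\right)^{C/D}\tag{1.3}$$
iterations. The last factor is bounded below as long as $Sh/\varepsilon\le2^{O(D)}$. In that range the bound (1.2) is multiplied by the full $\varepsilon^{-2}$. Since (1.3) holds for every $\varepsilon$, it also applies as $\varepsilon\to0$ with $M$ fixed.

For arbitrary rules with $S\ln(1/\varepsilon)\le2^{cD}$, Theorem 3 gives
$$N\ \ge\ c\,D\,\varepsilon^{-2+C/D}.\tag{1.4}$$
For instance, if $M$ is large and $\varepsilon=2^{-M}$, every convex potential requires $\Omega(M4^M)$ unrestricted iterations, whatever the step lengths. Cutting planes find $\lambda^*$ to this accuracy in $O(M^2)$ iterations.

Theorem 1 supplies the corresponding upper bounds, $O(M/\varepsilon^2)$ and $O(R(\varepsilon^{-2}+\ln M))$. Proposition 2 shows that some limit on $S$ is necessary: $(C/\varepsilon)^M$ rules reduce the complexity to at most $M+1$.

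The lower bounds do not cover away steps or methods that recombine several stored points. In the restricted case they also do not cover different step lengths for different blocks, which the exponential method of [6] uses. Our constants are very poor, so the results are asymptotic in $D$.

## 2. Two potentials and the upper bounds.

This section provides the benchmarks for our lower bounds. The analysis follows the potential-reduction scheme of [6].

**2.1. Potentials and price vectors.** Let $\sigma>0$. If $D=M$, we use $\mu=+\infty$ and the logarithmic potential
$$\phi_\sigma(f)=\min_{\theta>\lambda(f)}\Big\{\theta-\frac\sigma M\sum_m\ln(\theta-f_m)\Big\},\qquad p_m=\frac{\sigma}{M(\theta-f_m)}.\tag{2.1}$$
If $D=K<M$, we use $\mu=\lambda(f)$ and a potential of Bose–Einstein form, which interpolates between the logarithmic and exponential ones:
$$\phi_\sigma(f)=\min_{\theta>\lambda(f)}\Big\{\theta+t\sum_m\psi(u_m)\Big\},\qquad p_m=-\psi'(u_m)=\frac1{K(\exp u_m-1)}.\tag{2.2}$$
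Here $\psi(u)=-K^{-1}\ln(1-\exp(-u))$, $u_m=(\theta-f_m)/t$, and $t=\sigma/(1+\ln(1+M/K))$.

Both potentials are convex, symmetric and nondecreasing. The vector $p$, evaluated at the minimizing $\theta$, is the gradient and lies in $P$. For (2.1) we have $\lambda(f)\le\theta=p^Tf+\sigma$. For (2.2) we have $0\le\psi(u_m)=K^{-1}\ln(1+Kp_m)\le p_m$, and Jensen's inequality gives
$$\theta-p^Tf=t\sum_mp_m\ln\big(1+1/(Kp_m)\big)\le t\ln(1+M/K).$$
Hence (2.2) satisfies
$$\lambda(f)\le\phi_\sigma(f)\le p^Tf+\sigma.\tag{2.3}$$

**2.2. The algorithm.**

*Step 0.* Let $x$ be the answer to $e/M$ with $\mu=+\infty$, so that $\lambda(f(x))\le M\lambda^*$. Let $\sigma$ be the least integer power of 2 with $\sigma\ge\lambda(f(x))$.

*Step 1.* Put $f=f(x)$ and $p=\nabla\phi_\sigma(f)$. Obtain $\hat x$ and put $\hat f=f(\hat x)$.

*Step 2.* If $p^T(f-\hat f)>\sigma$, replace $x$ by a minimizer of $\phi_\sigma(f(\cdot))$ on $[x,\hat x]$. Otherwise, stop if $2\sigma\le\varepsilon p^T\hat f$, and halve $\sigma$ if not. Return to Step 1.

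**THEOREM 1.** *The algorithm finds an $\varepsilon$-approximate point in $O(M/\varepsilon^2)$ iterations if $D=M$, and in $O(R(\varepsilon^{-2}+\ln M))$ iterations if $D<M$. It is oblivious with $O(\ln(M/\varepsilon))$ symmetric potentials.*

*Proof.* Call the iterations with a given $\sigma$ a phase. We always have $p^T\hat f\le\lambda^*$, so each phase ends with
$$\lambda^*\le\lambda(f)\le p^T\hat f+2\sigma\le\lambda^*+2\sigma.$$
The stopping test is therefore correct, and it succeeds once $\sigma\le\varepsilon\lambda^*/4$. Thus $\sigma$ runs through powers of 2 in $[\varepsilon\lambda^*/8,\,2M\lambda^*]$. By convexity and monotonicity, we may estimate the potential after a step at $(1-\tau)f+\tau\hat f$, for any $\tau\in[0,1]$.

Consider (2.1). For a positive $p\in P$ let $E=(\sigma/M)\sum_m\ln(Mp_m/\sigma)$. The inequality $\ln u\le u-1$ gives $\phi_\sigma(f')\ge p^Tf'+\sigma+E$ for every $f'$. Take $p,\theta,f$ from the end of the preceding phase. Substituting this $\theta$ in (2.1) gives $\phi_\sigma(f)\le p^Tf+2\sigma+E$, while $p^Tf'\ge p^Tf-2\sigma$ on $f(B)$. So the potential drops by at most $3\sigma$ during the phase. For the first phase the same conclusion follows with $p=e/M$ and $\theta=2\sigma$.

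For a single step, take
$$\tau=\tfrac18\min\{1,\ \sigma/(M\lambda^*),\ \sigma^2/(M\lambda^{*2})\}$$
and replace $\theta$ by $(1-\tau)\theta$. This multiplies $\theta-f_m$ by $1-\tau-\tau Mp_m\hat f_m/\sigma\ge3/4$. Since $-\ln(1-u)\le u+u^2$ on $[0,1/4]$, the potential changes by at most
$$-\tau p^T(f-\hat f)+2\tau^2(\sigma+M\lambda^{*2}/\sigma)\le-\tau\sigma/2.$$
A phase has $O(1/\tau)$ iterations, and the sum over all phases is $O(M/\varepsilon^2)$.

Now consider (2.2). By (2.3), throughout a phase $\lambda^*\le\lambda(f)\le\phi_\sigma(f)\le U$, where $U=\lambda^*+5\sigma$. Hence $\hat f\le KUe$, and
$$(1+Kp_m)|\hat f_m-f_m|\le2KU,\qquad\sum_mp_m|\hat f_m-f_m|\le2U.$$
We have $\psi''(u_m)=p_m(1+Kp_m)$. If $d(1+Kp_m)\le1/2$, then $\exp(u_m-d)-1\ge(\exp u_m-1)/2$, and so $\psi''(u_m-d)\le4\psi''(u_m)$. Take $\tau=\sigma t/(16KU^2)$ and keep $\theta$ fixed. By Taylor's formula the potential changes by at most $-\tau\sigma+8KU^2\tau^2/t=-\tau\sigma/2$. A phase thus has $O(RU^2/\sigma^2)$ iterations, and summation completes the proof. □

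## 3. Hard instances for oblivious PDD.

Our instances have *good* vertices, whose convex hull contains an optimum, and slightly wasteful *bad* vertices. The solver returns a good vertex only if the prices nearly match a vector $q$. We choose $q$ so that this happens only in a limited number of small clusters of iterates. We then choose the good vertices so that a short sequence of them cannot lead from one cluster to another. A long good step must consequently be paid for by bad steps.

**3.1. Frames and instances.** A *frame of order $n$* consists of a nonnegative $M\times n$ matrix $L$, two vectors $z^1,z^2\in[0,1]^M$, and a cube $Q\subseteq[0,3/n]^n$ of side $1/(32n)$, such that:

1) the row sums of $L$ are at most 4, and each $e_i^T$ occurs as a row;

2) each $q\in Q$ equals $L^Tp^*$ for some $p^*\in P$ with $p^{*T}z^1\ge1/3$ and $p^{*T}z^2\ge1/3$.

Fix $\rho=1/30$ and $\delta_0=1/2000$. Given $q\in Q$, $\xi\in[1/2,1]^n$, and $\delta\in[\varepsilon,\delta_0]$, put
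$$\Sigma=\{a\in\mathbb R^n\mid a\ge-\rho e,\ e^Ta\le\rho n\},\qquad v_i=\rho\big((e^T\xi)e_i-\xi\big).$$
The simplex $\Sigma$ contains the $v_i$, the points $\rho ne_i$, and the cube $[-\rho,\rho]^n$. Its points satisfy $\|a\|_1\le3\rho n$.

Let $B\subset\mathbb R^{n+2}$ be the convex hull of the *good* vertices $(v_i,0,0)$ and of $2\Sigma\times\{(1,0),(0,1)\}$. Its other vertices are *bad*. The loads of this one-block instance are
$$f(a,\beta_1,\beta_2)=e+La-(q^Ta)e+\delta\sum_{k=1}^2\beta_k(z^k-e/4).\tag{3.1}$$
On $B$ we have $a\in2\Sigma$, so $-8\rho\le(La)_m\le16\rho n$ and $|q^Ta|\le18\rho$. All loads therefore lie in $[0,n+2]$.

Say that $p\in P$ *fits* $q$ if
$$p^Tz^1\ge\tfrac14,\quad p^Tz^2\ge\tfrac14,\quad\|L^Tp-q\|_1\le30\delta,\quad L^Tp\ge q-(30\delta/n)e.\tag{3.2}$$

**LEMMA 1.** *The instance (3.1) has $\lambda^*=1$. Moreover:*

(a) *If a good vertex minimizes $p^Tf$ on $B$, then $p$ fits $q$.*

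(b) *In any representation of an $\varepsilon$-approximate point as a convex combination of vertices, the bad vertices have total weight at most $12\varepsilon/\delta$, and each good vertex has weight at most $64/n$.*

*Proof.* Since $\sum_i\xi_iv_i=0$, the origin belongs to $B$, and its load vector is $e$. Also $p^{*T}f\ge1+\delta(\beta_1+\beta_2)/12$ on $B$. This proves $\lambda^*=1$ and the first part of (b).

If $(v_i,0,0)$ has weight $\omega$, then $a_i\ge\rho(n\omega/2-2)$. The row $e_i^T$ gives $a_i\le\varepsilon+18\rho+\delta/4\le1$. Hence $\omega\le64/n$.

For (a), let $\zeta=-\min_{a\in\Sigma}(L^Tp-q)^Ta\ge0$. Every good vertex costs at least $1-\zeta$. The cheapest bad vertex with $\beta_k=1$ costs $1-2\zeta+\delta(p^Tz^k-1/4)$. Therefore
$$0\le\zeta\le\delta(p^Tz^k-1/4)\le\delta,\qquad k=1,2.$$
Now (3.2) follows because $\Sigma$ contains $[-\rho,\rho]^n$ and the points $\rho ne_i$. □

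**3.2. Localization.** For $a\in\mathbb R^n$ let $a_{(k)}$ be the $k$th largest of $|a_1|,\dots,|a_n|$, and define
$$\nu(a)=\max_k\,(k/n)^2a_{(k)}.$$
Then $\|a\|_\infty/n^2\le\nu(a)\le\|a\|_1/n$.

Fix the rules, a frame, and $\delta$. A *witness* is a tuple $(j,s,\gamma_1,\gamma_2,a,p)$ such that $p$ fits some $q\in Q$,
$$\gamma_1,\gamma_2\ge0,\quad\gamma_1+\gamma_2\le\delta,\quad\nu(a)\le1,\quad|s-1|\le3\|a\|_\infty+\delta,$$
and
$$(f,p)\in\mathcal G_j\quad\text{for}\quad f=se+\gamma_1z^1+\gamma_2z^2+La.$$
The set of witnesses depends on neither $q$ nor $\xi$. By Lemma 1(a), an iterate $(a,\beta_1,\beta_2)$ at which the solver returns a good vertex yields a witness that fits $q$. It has $\gamma_k=\delta\beta_k$ and $s=1-q^Ta-(\gamma_1+\gamma_2)/4$.

**PROPOSITION 1.** *Let $A\ge1$ be an absolute constant, $256\le n\le D-2$, and $1\le H\le R/n$. Suppose that for each $\delta\in[\varepsilon,\delta_0]$ there is a frame of order $n$ all of whose witnesses satisfy*
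$$\nu(a)\le A\delta/H.\tag{3.3}$$
*Then some linear instance with $\lambda^*=1$ requires*
$$N\ \ge\ c\,\frac{nH}{\varepsilon^2}\left(\frac{\varepsilon^7}{SH^3}\right)^{24/n}$$
*iterations.*

The proof needs three lemmas. Frames satisfying (3.3) are constructed in Sections 4 and 5.

**3.3. The choice of $q$.**

**LEMMA 2.** *For $T>0$ and $0<\kappa\le1$, the set $\{a\mid\nu(a)\le T\}$ can be covered by at most $(2000/\kappa)^n$ cubes of side $\kappa T$.*

*Proof.* Let $T=1$, and round $a$ toward zero to $b\in\mathbb Z^n$. Then
$$\prod_i(1+|b_i|)^2\le\prod_{k=1}^n(2n^2/k^2)^2\le(4\exp4)^n.$$
Since $\sum_{b\in\mathbb Z^n}\prod_i(1+|b_i|)^{-2}\le3^n$, at most $(12\exp4)^n$ vectors $b$ occur. Cover the cube of side 2 centered at each of them by at most $(3/\kappa)^n$ cubes of side $\kappa$. □

The next lemma adapts Minty's parametrization [13] of a monotone graph by the sum of its two coordinates. One extra scalar label lets it work under the weaker condition (1.1).

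**LEMMA 3.** *Assume (3.3) with $1\le H\le M$. There are $q\in Q$ and $\Gamma\subset\mathbb R^n$ with $|\Gamma|\le C_1^nSH^3\varepsilon^{-7}$ such that every witness fitting $q$ satisfies $\|a-b\|_1\le6n\delta^2/H$ for some $b\in\Gamma$. Here $C_1\ge1$ depends only on $A$.*

*Proof.* Put $t=\delta/H$, $\langle a,b\rangle=a^Tb/n$, and $|a|^2=\langle a,a\rangle$. For a witness let $y=nL^Tp$. Then $\|y\|_1\le4n$, and hence $\nu(y)\le4$.

By Lemma 2, the vectors $a$ lie in $C^n$ cubes of side $t$, and so do the vectors $ty$. The sums $a+ty$ therefore lie in $(C/\delta)^n$ cubes of side $t\delta$. Assign to each witness such a cube, with center $o$, and put
$$u=a+ty-o,\qquad\ell=s+\langle y,u\rangle-\tfrac t2|y|^2.$$
Then $\|u\|_\infty\le t\delta$ and $|\ell|\le5n^2$.

Place two witnesses in the same class if they have the same $j$, the same cube, and the same integer parts of $\gamma_1/(t\delta^2)$, $\gamma_2/(t\delta^2)$ and $\ell/(t\delta^2)$. There are at most $SH^3\delta^{-7}(C/\delta)^n$ classes.

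Take two witnesses of one class and let $d=|y-y'|$. Since $a-a'=t(y'-y)+u-u'$,
$$\begin{aligned}p^T(f-f')&=s-s'+\sum_k(\gamma_k-\gamma_k')p^Tz^k+\langle y,a-a'\rangle\\&=\ell-\ell'+\sum_k(\gamma_k-\gamma'_k)p^Tz^k+\langle y'-y,u'\rangle-\tfrac t2d^2\\&\le3t\delta^2+t\delta d-\tfrac t2d^2.\end{aligned}$$
The same bound holds for $p'^T(f'-f)$. By (1.1), one of these two quantities is at least $-\varepsilon^3/M\ge-t\delta^2$. Thus $d^2-2\delta d-8\delta^2\le0$, which gives $d\le4\delta$ and $|a-a'|\le6t\delta$. By the Cauchy–Schwarz inequality,
$$\|y-y'\|_1\le4n\delta,\qquad\|a-a'\|_1\le6nt\delta.$$

Choose a representative of each class, and draw $q$ uniformly from $Q$. If a class contains a witness fitting $q$, its representative has $\|nq-y\|_1\le34n\delta$. An $\ell_1$-ball of radius $r$ in $\mathbb R^k$ has volume
$$(2r)^k/k!\le(6r/k)^k.\tag{3.4}$$
Since $nq$ is uniform in a cube of side $1/32$, this event has probability at most $(C\delta)^n$. For some $q$, therefore, at most $C_1^nSH^3\delta^{-7}$ classes contain a witness fitting $q$. Let $\Gamma$ consist of the vectors $a$ of their representatives, and recall that $\delta\ge\varepsilon$. □

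**3.4. The choice of $\xi$.**

**LEMMA 4.** *Let $n\ge8$, $\Lambda\ge1$, $|\Gamma|\le\Lambda^n$, and $\eta=(23\Lambda^2)^{-4}$. There is a $\xi\in[1/2,1]^n$ such that*
$$\sum_{i\in I}|\xi_i-\alpha b_i-\alpha'b'_i|\ge\eta n$$
*for all $b,b'\in\Gamma$, all real $\alpha,\alpha'$, and all $I\subseteq\{1,\dots,n\}$ with $|I|\ge n/2$.*

*Proof.* Draw $\xi$ uniformly and fix $b,b',I$. If the inequality fails, the restriction of $\xi$ to $I$ is within $\ell_1$-distance $\eta n$ of a point of norm at most $2n$ in a fixed subspace of dimension at most 2. Such points have an $\eta n$-net of size at most $25/\eta^2$. By (3.4), the probability of failure is at most
$$25\eta^{-2}(48\eta)^{n/2}\le(11\eta^{1/4})^n.$$
The union over at most $2^n\Lambda^{2n}$ triples has probability at most $(22/23)^n<1$. □

**3.5. Proof of Proposition 1.** Note that $H\le R\le M$. Put
$$\Lambda=C_1(SH^3\varepsilon^{-7})^{1/n},\qquad\eta=(23\Lambda^2)^{-4},\qquad\delta=576\,\varepsilon/\eta.$$
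We must show $N\ge c\,nH\eta^3/\varepsilon^2$. If $\delta>\delta_0$, then $nH\eta^3/\varepsilon^2=O(R)$, and the instance of (1.2), scaled to $\lambda^*=1$, suffices. Otherwise take the frame for $\delta$, choose $q$ and $\Gamma$ by Lemma 3, and choose $\xi$ by Lemma 4.

In the unrestricted case we use the instance (3.1). In the restricted case we use $K$ copies of its block, each with loads $f/K$. These loads are at most $(n+2)/K\le1\le\mu$, so the restrictions remove no point. All copies then move together, and every run is a run on (3.1).

Consider a run with $x^N$ $\varepsilon$-approximate. Put $\hat x^0=x^0$, $\tau_0=1$, $W_r=\prod_{l=r+1}^N(1-\tau_l)$, and $\omega_r=\tau_rW_r$. Then
$$W_rx^r=\sum_{l\le r}\omega_l\hat x^l,\qquad0\le W_r\le1,\qquad\sum_{l\le N}\omega_l=1.\tag{3.5}$$
By Lemma 1(b), the total weight of the bad vertices is $\beta\le\eta/48$.

Let $r_1<r_2<\dots$ be the iterations $r\ge1$ with good answers, and let $k=\lfloor n/256\rfloor$. A *batch* consists of the iterations $r,\dots,r'-1$, where $r=r_{ik+1}$ and $r'=r_{(i+1)k+1}$ for an $i\ge0$ such that both exist. Each batch has exactly $k$ good answers, so there are at most $N/k$ batches. Including $\hat x^0$, at most $k+1\le n/128$ good answers lie outside the batches. Their weight is at most $1/2$ by Lemma 1(b). The good weight inside the batches is therefore at least $1/2-\beta\ge1/4$.

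Fix a batch with good weight $G$ and bad weight $\beta'$. By (3.5),
$$W_{r'-1}a^{r'-1}-W_{r-1}a^{r-1}=\sum_{l=r}^{r'-1}\omega_l\hat a^l.$$
Both $x^{r-1}$ and $x^{r'-1}$ yield witnesses fitting $q$. Let $b,b'\in\Gamma$ approximate $a^{r-1}$ and $a^{r'-1}$ as in Lemma 3. Let $I$ be the set of indices $i$ whose good vertex does not occur in the batch, so $|I|\ge n/2$.

In each coordinate $i\in I$, the good answers contribute exactly $-\rho G\xi_i$ to the right-hand side. The bad answers contribute a vector of $\ell_1$-norm at most $6\rho n\beta'$. Lemma 4 now gives
$$\rho G\eta n\le\sum_{i\in I}\big|\rho G\xi_i+W_{r'-1}b'_i-W_{r-1}b_i\big|\le6\rho n\beta'+12n\delta^2/H.$$
Hence $\eta G\le6\beta'+360\delta^2/H$. Summing over the batches,
$$\frac\eta4\le\frac\eta8+\frac{360\,\delta^2N}{Hk}.$$
Thus $N\ge kH\eta/(2880\,\delta^2)\ge c\,nH\eta^3/\varepsilon^2$. □

## 4. Lower bound for symmetric potentials.

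One explicit frame works for all order-preserving rules. It arranges the resources in a ladder with geometrically growing levels, and the height of the ladder produces the factor $h$.

**THEOREM 2.** *For all $M\ge2$, $K\ge1$, $\varepsilon\in(0,1/2]$, and every oblivious method with $S$ order-preserving rules, some linear instance with $\lambda^*=1$ requires at least $cR\varepsilon^{-2}(\varepsilon/(Sh))^{C/D}$ iterations.*

*Proof.* For $D$ below any fixed constant, the claim follows from (1.2) by enlarging $C$. So assume $n=\lfloor D/500\rfloor\ge256$. Let $H$ be the largest integer with $202\,n2^H\le M$. Then $H\ge1$ and $h/2\le H\le3h$, so $nH\le R$.

Create one *special* resource, with $z^1_m=1$, $z^2_m=0$, and a zero row in $L$. For each level $l=0,\dots,H$, create the following resources, all with $z^1_m=0$ and $z^2_m=1-l/H$:

- $100n2^l$ *reference* resources, with zero rows in $L$;
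- for each $i$, $2^l$ resources *of type $i$*, with row $e_i^T$.

This uses at most $M$ resources. The remaining ones get zero entries in $L$, $z^1$ and $z^2$. Let $Q=[1/(32n),1/(16n)]^n$. To obtain $p^*$, put mass $q_i$ on a resource of type $i$, mass $1/3$ on the special resource, and the rest on a reference resource of level 0. We thus have a frame.

Consider a witness, and let $P_i=(L^Tp)_i$ be the total price of type $i$. By (3.2),
$$P_i>\frac1{100n},\qquad\sum_iP_i\le\frac18.$$

First we show $0\le a_i\le\delta$. If $a_i<0$, each resource of type $i$ has a smaller load than every reference resource of its level, and hence no larger a price. This gives $P_i\le1/(100n)$, a contradiction. Next, the special resource has price at least $1/4$, more than any resource of type $i$. Its load $s+\gamma_1$ is therefore at least theirs, which gives $a_i\le\delta$.

The reference resources contribute at least $1/8$ to $p^Tz^2$. Those with $z_m^2<1/16$ contribute at most $1/16$. So the reference resources of levels $l\le15H/16$ have total price at least $1/16$.

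Suppose $a_i>0$, and let $k$ be the largest integer strictly below $Ha_i/(16\delta)$. Then $0\le k<H/16$ and $a_i>k\gamma_2/H$. For each $l\le15H/16$, the $2^{l+k}$ resources of type $i$ at level $l+k$ have larger loads than the $100n2^l$ reference resources at level $l$. Comparing their prices and summing over $l$ gives $P_i\ge2^k/(1600n)$. Consequently
$$\frac{Ha_i}{16\delta}\le k+1\le2^k\le1600\,nP_i.$$
Summation over $i$ yields $\nu(a)\le\|a\|_1/n\le3200\,\delta/H$. Proposition 1 applies with $A=3200$. □

Theorems 1 and 2 together give the following.

**COROLLARY 1.** *Let $2^{-D}\le\varepsilon\le1/2$ and $\ln M\le2^D$. The optimal coordination complexity of oblivious methods with $O(2^D)$ symmetric potentials is $\Theta(M/\varepsilon^2)$ if $D=M$. If $D=K<M$ and $\varepsilon^2\ln M\le1$, it is $\Theta(K(1+\ln(M/K))/\varepsilon^2)$.*

## 5. Lower bound for arbitrary potentials.

A rule without symmetry may be tailored to any fixed frame, so we now draw the frame at random. To fit $q$, a price vector will have to find a hidden set $Z$ of resources. When $\nu(a)$ is much larger than $\delta$, the vector $La$ acts as noise that conceals $Z$. The use of Laplace noise to hide a shift is borrowed from differential privacy [5].

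**THEOREM 3.** *For all $M\ge2$, $K\ge1$, $\varepsilon\in(0,1/2]$, and every oblivious method with $S$ rules such that $S\ln(1/\varepsilon)\le2^{cD}$, some linear instance with $\lambda^*=1$ requires at least $cD\varepsilon^{-2+C/D}$ iterations.*

**5.1. A random frame.** We begin with a standard expansion property of random permutations.

**LEMMA 5.** *There are permutations $\pi_1=\mathrm{id},\pi_2,\dots,\pi_{202n}$ of $\{1,\dots,n\}$ such that, for every nonempty set $X$ of indices, all but at most $n/100$ indices $i$ satisfy $\pi_l(i)\in X$ for some $l\le202n/|X|$.*

*Proof.* Choose $\pi_2,\pi_3,\dots$ independently and uniformly. Fix $X$ and a set $Y$ with $|Y|\ge n/100$. One permutation satisfies $\pi_l(Y)\cap X=\emptyset$ with probability at most $\exp(-|X|/100)$. The first $\lceil200n/|X|\rceil$ random permutations all do so with probability at most $\exp(-2n)<4^{-n}$. Take the union over all $X$ and $Y$. □

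Let $w$ be a large absolute constant, fixed in Section 5.3, and put $n=\lfloor D/(w+2)\rfloor$. The matrix $L$ consists of an identity matrix, $n$ groups $V_1,\dots,V_n$ of $w$ rows each, and zero rows, of which there is at least one. For $m\in V_i$ let
$$(La)_m=\sum_{l=1}^{202n}g_{ml}\,l^{-2}\,a_{\pi_l(i)}.\tag{5.1}$$
The $g_{ml}$ are independent. Each has the Laplace density $\frac\alpha2\exp(-\alpha|g-3/2|)$, with $\alpha=2\ln(2w)$, conditioned on $g\in[1,2]$. The conditioning event has probability $1-1/(2w)$.

A *transversal* is a set consisting of one row from each group. Choose a transversal $Z$ uniformly and independently of $L$, and let $z^1=z^2=1_Z$, its indicator vector. Put
$$Q=\frac1{2n}L^T1_Z+\Big[\frac1{32n},\frac1{16n}\Big]^n.$$
Since $2\sum_l l^{-2}<4$ and the $\pi_l$ are permutations, the row sums of $L$ and the entries of $L^T1_Z$ are at most 4. To obtain $p^*$, put mass $1/(2n)$ on each row of $Z$, supply the remainder of $q$ through the identity rows, and put the rest on a zero row. Every outcome is thus a frame.

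Call $p\in P$ *spread* if
$$p\Big(\bigcup_{i\in I}V_i\Big)\le\frac{3|I|}n+0.03\qquad\text{for all }I.$$
Because $\pi_1=\mathrm{id}$ and $g_{m1}\ge1$, we have $p(V_i)\le(L^Tp)_i$. By (3.2), the price vector of every witness is spread.

**5.2. Few transversals can be detected.** Fix a rule $\mathcal G_j$ and a number $\Delta\ge100\varepsilon^3$. For a transversal $Z$, let $\mathcal A(Z)$ be the set of $F\in\mathbb R^M$ such that $\|F-f\|_\infty<\Delta/50$ for some $(f,p)\in\mathcal G_j$ with $p$ spread and $p(Z)\ge1/4$. This set is open and does not depend on $L$.

**LEMMA 6.** *Each point of $\mathbb R^M$ belongs to $\mathcal A(Z)+\Delta1_Z$ for at most $2^{10n+1}w^{n-n/50}$ transversals $Z$.*

*Proof.* Fix a point $F$, and let $\mathcal Z$ be the set of these transversals. For $Z\in\mathcal Z$ choose a corresponding pair $(f^Z,p^Z)$ with $\|F-\Delta1_Z-f^Z\|_\infty<\Delta/50$. For $Z,Z'\in\mathcal Z$,
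$$(p^Z)^T(f^Z-f^{Z'})\le\Delta\big(p^Z(Z')-\tfrac14+\tfrac1{25}\big).$$
By (1.1), the left-hand side is at least $-\Delta/100$ for one of the two orders of $Z,Z'$. Hence $p^Z(Z')\ge1/5$ or $p^{Z'}(Z)\ge1/5$. By averaging, if $\mathcal Z$ is nonempty, a single spread vector $p$ satisfies $p(Z')\ge1/5$ for at least half of all $Z'\in\mathcal Z$.

Call a row heavy if $p_m\ge1/(10n)$. There are at most $10n$ heavy rows. If $p(Z')\ge1/5$, the heavy rows of $Z'$ carry mass at least $1/10$. Since $p$ is spread, there are at least $n/50$ of them. The set of heavy rows of $Z'$ can be chosen in at most $2^{10n}$ ways, and its other rows in at most $w^{n-n/50}$ ways. □

**5.3. Proof of Theorem 3.** As in Theorem 2, we may assume $n\ge256$. By the choice of $c$, we may also assume $S\ln(1/\varepsilon)\le2^n$. Put
$$\kappa=\frac1{600\cdot202^2\alpha},\qquad A=\frac1\kappa,$$
and fix $\delta\in[\varepsilon,\delta_0]$. We show that, with positive probability, every witness has $\nu(a)\le A\delta$. Proposition 1 with $H=1$ then proves the theorem, since $S^{1/n}=O(1)$.

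*Reduction to finitely many tests.* Consider the scales $T=2^kA\delta<1$, $k=0,1,\dots$. There are at most $3\ln(1/\varepsilon)$ of them. For each $T$, cover $\{\nu\le2T\}$ by at most $(4000/\kappa)^n$ cubes of side $\kappa T$. From each cube that meets $\{\nu>T\}$, select a point $b$ with $\nu(b)>T$. Also select a $\kappa T$-net of the interval $[1-7n^2T,\,1+7n^2T]$, with at most $15n^2/\kappa$ points $\hat s$.

A *test* is a tuple $(j,T,b,\hat s)$. The tests do not depend on $L$ or $Z$, and there are at most $(C\ln w)^{2n}$ of them. With each test we associate the rule $\mathcal G_j$ and $\Delta=600\kappa T$. Since $\kappa T\ge\delta\ge\varepsilon$, Lemma 6 applies.

Suppose a witness has $\nu(a)>A\delta$. Then $T<\nu(a)\le2T$ for some scale $T$, and $|s-1|\le7n^2T$. For a suitable test,
$$\|f-(\hat se+Lb)\|_\infty\le\kappa T+\delta+4\kappa T\le\Delta/100.$$
It follows that
$$F=\hat se+Lb\in\mathcal A(Z).\tag{5.2}$$

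*The probability of (5.2) for one test.* Since $\nu(b)>T$, there is a nonempty set $X$ with $|b_i|>Tn^2/|X|^2$ for all $i\in X$. By Lemma 5, all but at most $n/100$ groups $V_i$ have an index $l(i)$ with
$$l(i)^{-2}\,|b_{\pi_{l(i)}(i)}|\ge T/202^2=\alpha\Delta.\tag{5.3}$$
Call these groups *noisy*. Condition on all $g_{ml}$ except the variables $g_{m,l(i)}$ with $m$ in a noisy group $V_i$. The coordinates of $F$ in noisy groups are now independent, and its other coordinates are constant.

Let $\mathbb Q$ be the law that $F$ would have if the free variables were Laplace variables not conditioned on $[1,2]$. Since $(1-1/(2w))^w\ge1/2$, the actual law of $F$ is at most $2^n\mathbb Q$.

Split each transversal as $Z=Z_0\cup Z_1$, where $Z_1$ is its part in the noisy groups. By (5.3), a shift of one noisy coordinate by $\Delta$ changes its density under $\mathbb Q$ by a factor of at most $\exp1<3$. Hence
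$$\mathbb Q(\mathcal A(Z))\le3^n\,\mathbb Q(\mathcal A(Z)+\Delta1_{Z_1}).$$
For fixed $Z_0$, the sets on the right are those of Lemma 6, all translated by the same vector $-\Delta1_{Z_0}$. Their measures therefore sum to at most $2^{10n+1}w^{n-n/50}$. There are at most $w^{n/100}$ choices of $Z_0$, and $Z$ is uniform and independent of $F$. So (5.2) has probability at most
$$w^{-n}\cdot6^n\cdot w^{n/100}\cdot2^{10n+1}w^{n-n/50}\le\big(2^{14}w^{-1/100}\big)^n.$$

The union over all tests has probability at most $(Cw^{-1/100}\ln^2w)^n$, where $C$ does not depend on $w$. This is less than 1 for a sufficiently large absolute constant $w$. □

**5.4. The number of rules.** For unrestricted PDD with large $M$ and $\varepsilon\ge2^{-M}$, Theorem 3 says that $cM$ bits of instance-dependent advice per iteration, used to select a potential, gain at most a constant factor. With $M\log_2(C/\varepsilon)$ bits, the all-powerful coordinator of [6] reappears.

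**PROPOSITION 2.** *There is a list of at most $(C/\varepsilon)^M$ linear potentials with which every instance has an unrestricted run that reaches an $\varepsilon$-approximate point in at most $M+1$ iterations.*

*Proof.* Let $k=M+\lceil M/\varepsilon\rceil$, and take the potentials $p'^Tf$ for all $p'\in P$ with $kp'$ integral. Their number is $\binom{k+M-1}{M-1}\le(C/\varepsilon)^M$.

For each $p\in P$, rounding $(k-M)p$ upward and distributing the remaining units gives such a $p'$ with $p\le(1+\varepsilon)p'$. The answer $\hat x$ to $p'$ satisfies $p^Tf(\hat x)\le(1+\varepsilon)\lambda^*$. By the minimax theorem, some convex combination of the load vectors of these answers is at most $(1+\varepsilon)\lambda^*e$. By Carathéodory's theorem, $M+1$ answers suffice, and Step 3 can assemble them one at a time. Convexity of $f$ completes the proof. □

We do not know whether the factor $\varepsilon^{C/D}$ in (1.3) and (1.4) is necessary, or whether the factor $h$ in (1.3) persists for potentials without symmetry.
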